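# Doubly Stochastic Eigenmaps on Manifolds: Spectral Convergence at Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods in manifold learning increasingly normalize their affinity matrix by Sinkhorn scaling. Existing theory for this normalization covers pointwise convergence, a fixed bandwidth, or the flat torus. It leaves open whether the spectrum converges on a curved manifold as the bandwidth shrinks. We prove that it does, down to bandwidths at which each point has only polylogarithmically many effective neighbors. We then show that scaling the affinities between two independent samples removes the leading finite-degree bias. With $n$ points per sample, intrinsic dimension $d$ and bandwidth $h$, the eigenvalue error is at most $h^2+1/(nh^{d-1})+1/(nh^2)$, up to logarithms. For $d\ge3$ this gives the rate $n^{-1/d}$ at polylogarithmic degree, where the standard graph Laplacian provably converges only at a logarithmic rate. With a tuned bandwidth, the rate is $n^{-1/2}$ for $d=2,3$ and $n^{-2/(d+1)}$ for $d\ge4$.

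## 1 Introduction

Laplacian eigenmaps, diffusion maps and spectral clustering describe a dataset through the leading eigenvectors of an affinity matrix [1, 2]. For $n$ points on a $d$-dimensional manifold and a kernel of bandwidth $h$, each point interacts with about $\Lambda=nh^d$ others. We call $\Lambda$ the *degree*. A small degree keeps the computation local and the smoothing bias low. However, the usual error bounds decay only as a power of $\Lambda$, so a polynomial rate of convergence requires a polynomially large degree.

An alternative to the classical normalizations is to make the affinity matrix doubly stochastic [3, 4]. Given point clouds $\mathbf X=\{x_i\}_{i=1}^n$ and $\mathbf Y=\{y_j\}_{j=1}^n$, the Sinkhorn algorithm computes the unique matrix

$$
S_{ij}=\alpha_i\exp\Big(-\frac{|x_i-y_j|^2}{4h^2}\Big)\beta_j,\qquad \alpha_i,\beta_j>0,\qquad S\mathbf 1=S^\top\mathbf 1=\mathbf 1. \tag{1}
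$$

Equivalently, $S/n$ is the entropic optimal transport (EOT) plan between the two clouds. The choice $\mathbf Y=\mathbf X$ gives the bi-stochastic graph Laplacian. For two different clouds, the singular vectors of $S$ are the EOT eigenmaps of [5]. Both constructions are attractive because they are robust to heteroskedastic noise [4, 5].

These methods use the spectrum of $S$. To our knowledge, its convergence on a curved manifold with $h\to0$ has remained open. The difficulty is that the scaling factors solve a nonlinear system involving all the points, and for two clouds this system has condition number of order $h^{-2}$.

**Our Contribution.** We establish spectral convergence for both constructions, down to polylogarithmic degree (Theorem 3.2). Our main result shows that the two-sample construction, summarized in Algorithm 1, is much more accurate than its degree suggests. It can be applied to a single dataset by splitting the data in half.

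**Removing the finite-degree bias.** The standard graph Laplacian has an eigenvalue bias of order at least $1/\Lambda$ in the sparse regime (Proposition 3.4). For Algorithm 1 and $d\ge3$, the corresponding term is at most $h/\Lambda$, up to logarithms (Theorem 3.3). The proof rests on three observations:

1. The spectrum of $S$ governs the response of the transport cost to a reweighting of $\mathbf X$.
2. Reweighting $\mathbf X$ has almost the same expected cost as resampling it from the reweighted density.
3. A sample from that density can be produced by moving $\mathbf X$ along a gradient flow. The leading cost of this motion is a continuum quantity that does not involve the degree.

> **Algorithm 1: Two-sample doubly stochastic eigenmaps**
>
> **Input:** Independent samples $\mathbf X,\mathbf Y$ of size $n$, and a bandwidth $h$.
>
> 1. **Sinkhorn scaling.** Compute $S$ in (1).
> 2. **Decompose.** Compute its singular values $1=\sigma_0\ge\sigma_1\ge\cdots$ and left singular vectors $\mathbf u_0,\mathbf u_1,\dots$
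> 3. **Return** $\hat\lambda_j=(1-\sigma_j)/h^2$ and $\mathbf u_j$.

The algorithm needs no density estimate and no calibration constant.

## 2 Related Work

**Doubly Stochastic Normalization.** Marshall and Coifman [3] identified the limiting operator at the population level. Cheng and Landa [6] proved pointwise convergence of the empirical operator on manifolds. Wormell and Reich [7] proved spectral convergence for $\mathbf Y=\mathbf X$ on the flat torus. Their smoothing bias there is of higher order than ours, but their variance bound requires $nh^{d+4}\to\infty$. For two samples, Landa, Kluger and Ma [5] proved concentration of the plan at fixed bandwidth and related the population operator to a weighted Laplacian. Li, Kluger and Landa [8] showed, also at fixed bandwidth, that reweighting the empirical marginals reproduces the plan of the reweighted population. Lemma A.5 makes a comparison of this kind for the transport cost, with explicit dependence on $h$.

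**Graph Laplacians.** For the classical normalizations, eigenvalue rates improved from $n^{-1/(2d)}$ [9] to $n^{-1/(d+4)}$ [10] and then $n^{-2/(d+4)}$ [11, 12], up to logarithms. All of these use polynomial degree. The last rate is minimax when eigenfunctions must also be estimated in $H^1$ under a $C^2$ density [12], which is a harder task than estimating eigenvalues. Armstrong and Venkatraman [13] obtain polynomial rates at bounded degree for uniform Poisson points in a Euclidean domain, with a non-explicit homogenized constant in the limit. Our result allows curvature and a nonuniform density, and its limit is explicit.

**Techniques.** We pull discrete problems back to the manifold by transport maps, as in [9]. The link between quadratic transport and the inverse Laplacian is central to the theory of random matching [14]. We also use Moser's flow [15] and Stampacchia's truncation method [16]. The principle that a symmetry of the disorder can fix an effective coefficient exactly is known in physics as statistical tilt symmetry [17].

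## 3 Doubly Stochastic Eigenmaps and Theoretical Guarantees

Set $\varepsilon=h^2$ and $c(x,y)=|x-y|^2/4$. For probability measures $\mu,\nu$ on a manifold $\mathcal M\subset\mathbb R^D$, let

$$
\mathrm{OT}(\mu,\nu)=\min_{\pi}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),
$$

where $\pi$ ranges over couplings. The minimizer is $\pi=A\,(\mu\otimes\nu)$, where

$$
A(x,y)=e^{(f(x)+g(y)-c(x,y))/\varepsilon},\qquad \int A(x,y)\,d\nu(y)=\int A(x,y)\,d\mu(x)=1. \tag{2}
$$

We impose (2) at all points of $\mathcal M$, which defines the potentials $f,g$ everywhere. Write $\mu_n,\nu_n$ for the empirical measures of $\mathbf X,\mathbf Y$, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the inner product and norm of $L^2(\mu_n)$. We start with a standard linearization, which connects reweighting to the spectrum.

**Proposition 3.1.** *Let $b$ be a vector with $\mu_n(b)=0$, and let $f_t$ be the first potential of $((1+tb)\mu_n,\nu_n)$. On mean-zero vectors define $\hat G=\varepsilon SS^\top(I-SS^\top)^{-1}$. Then, at $t=0$,*

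$$
\partial_tf_t|_{\mathbf X}=\hat Gb+\text{const},\qquad \partial_t^2\,\mathrm{OT}((1+tb)\mu_n,\nu_n)=\langle b,\hat Gb\rangle_n .
$$

Our assumptions concern the geometry and the bandwidth. Throughout, $\ell=\log n$ and $n$ is sufficiently large.

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. Each of $\mathbf X,\mathbf Y$ is an i.i.d. sample from $P=p\,d\mathrm{vol}$, where $p$ is smooth and positive.

**Assumption 2.** $\ell^{10}n^{-1/d}\le h\le n^{-1/(d+4)}$.

The lower endpoint corresponds to $\Lambda=(\log n)^{10d}$. We have not optimized powers of $\log n$.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta_p$ on $L^2(P)$, where $\Delta_p=p^{-1}\mathrm{div}(p\nabla)$. To allow for multiplicities, define the eigenvector error

$$
\mathrm{err}_j=\max_\varphi\ \mathrm{dist}_{\|\cdot\|_n}\big(\varphi|_{\mathbf X},\ \mathrm{span}\{\mathbf u_i:\lambda_i=\lambda_j\}\big),
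$$

where $\varphi$ ranges over unit eigenfunctions with eigenvalue $\lambda_j$. The index $j\ge1$ is fixed. Positive constants $C,c_0$ depend only on $\mathcal M,p,j$ and may change from line to line. The notation $\tilde O(\cdot)$ hides a factor $C\ell^C$.

**Theorem 3.2.** *Under Assumptions 1 and 2, with arbitrary dependence between $\mathbf X$ and $\mathbf Y$, with probability at least $1-Cn^{-20}$,*

$$
|\hat\lambda_j-\lambda_j|+\mathrm{err}_j\le C\big(\ell^5\Lambda^{-1/d}+\ell^7h^2\big).
$$

The right-hand side tends to zero throughout the bandwidth range, and the theorem includes the case $\mathbf Y=\mathbf X$. The proof is in Appendix A.3. Independence of the two samples gives a much stronger conclusion.

**Theorem 3.3.** *Under Assumptions 1 and 2, suppose that $\mathbf X$ and $\mathbf Y$ are independent. Then*

$$
\mathbb E\,|\hat\lambda_j-\lambda_j|+\mathbb E\,\mathrm{err}_j^2=\tilde O(\delta),\qquad \delta:=h^2+\frac h\Lambda+\frac1{nh^2}.
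$$

The proof is in Appendix A.5. Up to logarithms, the theorem gives the following rates.

| Dimension | Bandwidth | Eigenvalue error |
|---|---|---|
| $d\ge3$ | $\ell^{10}n^{-1/d}$ (polylogarithmic degree) | $n^{-1/d}$ |
| $d=2,3$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $d\ge4$ | $n^{-1/(d+1)}$ | $n^{-2/(d+1)}$ |

The tuned rates improve on $n^{-2/(d+4)}$ in every dimension $d\ge2$.

The exponent $1/2$ is the best possible. If $\lambda_j$ is simple, its derivative along the densities $(1+t\chi)p$ is $\int\chi(|\nabla\varphi|^2-\lambda_j\varphi^2)\,dP$. The function in parentheses has mean zero and is negative where $|\varphi|$ is largest, so the derivative is nonzero for some $\chi$. Le Cam's two-point argument then rules out error $o(n^{-1/2})$ uniformly near $p$. For $d\ge4$ we do not claim that our rate is sharp.

The last result shows that the standard graph Laplacian does not satisfy Theorem 3.3. Define

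$$
k(x,y)=(4\pi\varepsilon)^{-d/2}\,(p(x)p(y))^{-1/2}\,e^{-c(x,y)/\varepsilon}. \tag{3}
$$

**Proposition 3.4.** *Under Assumptions 1 and 2, let $p$ be constant. Let $K_{ij}=k(x_i,x_j)/n$ and $L=(\mathrm{diag}(K\mathbf 1)-K)/\varepsilon$. The first nonzero eigenvalue of $L$ satisfies*

$$
\mathbb E\,\lambda_1(L)\le\lambda_1-c_0/\Lambda+\tilde O(h^2+n^{-1/2}).
$$

At polylogarithmic degree, the error of $L$ is therefore at least an inverse power of $\log n$.

## Appendix A. Proofs and Related Background

### A.1 Proof of Proposition 3.1

By duality [18], $\mathrm{OT}(\mu,\nu)$ is a maximum of affine functions of $\mu$, and the maximizing function has slope $f$. Hence, if $f'$ is the first potential of $(\mu',\nu)$,

$$
\int f\,d(\mu'-\mu)\le \mathrm{OT}(\mu',\nu)-\mathrm{OT}(\mu,\nu)\le\int f'\,d(\mu'-\mu). \tag{4}
$$

The same holds in the second argument, with $g$ in place of $f$.

Since $S$ has positive entries, $\sigma_1<1$, and the implicit function theorem applies to (2) modulo constants. Differentiating gives $\dot f=-S\dot g$ and $\dot g=-S^\top(\dot f+\varepsilon b)$. Thus $(I-SS^\top)\dot f=\varepsilon SS^\top b$. By (4), the first derivative of the cost is $\langle f_t,b\rangle_n$, and both claims follow. ∎

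### A.2 Auxiliary Definitions and Lemmas for the Proof of Theorem 3.2

Let $\rho=\rho(x,y)$ be the geodesic distance. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. Unless marked otherwise, integrals and $L^q$ norms refer to $P$. We normalize potentials by $\int f\,dP=0$. By (2), we always have $\|f\|_{C^1}\le C$ and $\|f\|_{C^2}\le C/\varepsilon$.

**Transport maps.** By [9, Theorem 2], with probability at least $1-Cn^{-20}$ there are maps $T,T'$ that push $P$ to $\mu_n,\nu_n$ and move every point by at most $C\ell n^{-1/d}$. Call this event $\mathcal G$.

**Heat kernel.** Let $H_s$ be the kernel of $e^{s\Delta_p}$ with respect to $P$. We use the following standard facts for closed manifolds; see [19, Chapter 2] for the parametrix construction.

- For $s\le1$ and $a,b\le2$, we have $|\nabla_x^a\nabla_y^bH_s|\le Cs^{-(d+a+b)/2}e^{-c_0\rho^2/s}$. For $s\ge1$, the same derivatives of $H_s-1$ are $O(e^{-c_0s})$.
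- For mean-zero $\varphi$ and $a=1,2$, we have $\|H_s\varphi\|_{C^3}\le Cs^{-(3-a)/2}e^{-c_0s}\|\varphi\|_{C^a}$.
- Near the diagonal, for every $N$,
$$H_s=(4\pi s)^{-d/2}(p(x)p(y))^{-1/2}e^{-\rho^2/4s}\big(1+O(s+\rho^2)\big)+O(s^N).$$

Write $H=H_\varepsilon$ and $\Gamma=H+n^{-10}$. For functions on $\mathcal M^2$, define

$$
\|Z\|=\sup\frac{|Z|}{1+\rho/h},\qquad |J|_*=\sup\frac{|J|}{\Gamma}.
$$

Set $r_0=h\ell^{-8}$. If $T,T'$ are any maps that move points by at most $r\le r_0$, and $Z$ is complex-valued with $\|Z\|\le\ell^{-2}$, then

$$
|k(Tx,T'y)e^{Z}-H|\le C\big(\ell r/h+\ell^4h^2+\ell\|Z\|\big)\,\Gamma . \tag{5}
$$

For $\rho\le\ell h$, this follows from the expansion of $H_s$ and $\rho^2=|x-y|^2+O(\rho^4)$. For $\rho>\ell h$, both terms on the left are negligible, because $|x-y|\ge c_0\rho$.

Call $Z$ *additive* if $Z(x,y)=u(x)+v(y)$. The *marginals* of a kernel $J$ are $J_1(x)=\int J\,dP(y)$ and $J_2(y)=\int J\,dP(x)$.

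**Lemma A.1 (Linear estimate).** *Let $J$ be bounded, and let $b$ be bounded with mean zero. There is a unique bounded additive function $Z=\mathcal S(J,b)$ such that $HZ-J$ has marginals $(b,0)$. It satisfies*

$$
\|Z\|\le C\ell\,|J|_*+C\|b\|_\infty/h .
$$

*Proof.* Regard $H$ as an operator. The marginal conditions are equivalent to

$$
(I+H)(u+v)=J_1+J_2+b,\qquad (I-H)(u-v)=q:=J_1-J_2+b .
$$

Since $q$ has mean zero, they determine $u+v$, and they determine $u-v$ up to a constant. Hence they determine $Z$.

Let $\Pi_0$ be the projection onto constants. Then

$$
(I+H)^{-1}=\tfrac12\Pi_0+\sum_{m\ge0}(H^{2m}-H^{2m+1}).
$$

As $\partial_sH_s=\Delta_pH_s$, the $m$th term has norm at most $Ce^{-c_0m\varepsilon}/(m+1)$ on $L^\infty$. Therefore $\|u+v\|_\infty\le C\ell(|J|_*+\|b\|_\infty)$.

Next, take $u-v=q+\sum_{m\ge1}H^mq$. For smooth $w$, integration along geodesics, the Gaussian bound and the invariance of the Liouville measure give

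$$
\iint|w(x)-w(y)|\,\Gamma(x,y)\le Ch\|\nabla w\|_1 .
$$

Apply this to the components of $w=\nabla_zH_{m\varepsilon}(z,\cdot)$, for which $\|\nabla w\|_1\le Ce^{-c_0m\varepsilon}/(m\varepsilon)$. Since $\int w\,(J_1-J_2)=\iint(w(x)-w(y))J$, we obtain

$$
h\|\nabla H^mq\|_\infty\le Ce^{-c_0m\varepsilon}\big(m^{-1}|J|_*+m^{-1/2}\|b\|_\infty\big).
$$

The sum over $m$ is at most $C\ell|J|_*+C\|b\|_\infty/h$. The lemma follows from

$$
2Z(x,y)=(u+v)(x)+(u+v)(y)+(u-v)(x)-(u-v)(y).\qquad∎
$$

Call $(\mu,\nu)$ *$r$-admissible* if both of the following hold:

- $\mu=(1+b)\bar\mu$, where $\bar\mu(b)=0$ and $\|b\|_\infty\le r$.
- $\bar\mu$ and $\nu$ are each uniform on $n$ points, and are the images of $P$ under maps $T,T'$ that move points by at most $r$.

*Admissible* means $r_0$-admissible.

**Lemma A.2 (Regularity and analyticity).** *Let $(\mu,\nu)$ be $r$-admissible with $r\le r_0$, and set $\eta=\ell^3r/h+\ell^6h^2$. Then $\|\log(A/k)\|\le C\eta$. Consequently,*

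$$
A\le Ch^{-d}e^{-c_0\rho^2/\varepsilon},\qquad \|f\|_{C^1}\le C\ell h,\qquad \sup_x|f(x)+g(x)|\le C\ell h^2. \tag{6}
$$

*If $b=tb_0$ with $\|b_0\|_\infty\le1$, the differences $f_t(x_i)-f_t(x_1)$ extend analytically to the complex disc $|t|<r_0$, where they are bounded by $C$.*

*Proof.* Put $k_T(x,y)=k(Tx,T'y)$. On additive functions with $\|Z\|\le\ell^{-5}$, consider the map

$$
Z\longmapsto\mathcal S\big(H+HZ-k_Te^Z,\ b\circ T\big).
$$

The derivative of the first argument in a direction $Z'$ is $(H-k_Te^Z)Z'$. By (5), and negligibility for $\rho>\ell h$, its $|\cdot|_*$ norm is at most $C\ell^{-3}\|Z'\|$. Lemma A.1 shows that the map is $C\ell^{-2}$-Lipschitz. It sends $0$ to a function of norm at most $C\eta/\ell\le C\ell^{-6}$. It therefore has a fixed point with $\|Z\|\le C\eta/\ell$.

At the fixed point, $k_Te^Z$ has marginals $(1+b\circ T,1)$. Such a scaling is unique, since two of them satisfy $\iint k_T(e^Z-e^{Z'})(Z-Z')=0$. Hence

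$$
k_Te^Z=(1+b(Tx))\,A(Tx,T'y). \tag{7}
$$

Write $A(x,y)=k(x,y)e^{u(x)+v(y)}$. By (7), $u(Tx)+v(T'y)=Z(x,y)+O(r)$. By (2) and (5),

$$
e^{u(Tx)-u(x)}=\int k(x,T'y)\,e^{u(Tx)+v(T'y)}\,dP(y)=1+O(\eta).
$$

The same argument applies to $v$, and so $\|\log(A/k)\|\le C\eta$.

The Gaussian bound in (6) follows. The other two bounds follow from $\nabla f(x)=\int\nabla_xc\,A\,d\nu$ and $f(x)+g(x)=\varepsilon\log A(x,x)$.

Finally, the contraction argument applies to complex $|t|<r_0$. Its iterates are analytic in $t$ and converge uniformly. Equation (7) then gives the required extension. ∎

Combining Lemma A.2 with (5), for any maps $T,T'$ that move points by at most $r$,

$$
|A(Tx,T'y)-H(x,y)|\le C\ell\eta\,\Gamma(x,y),\qquad \ell\eta\le2\ell^{-4}. \tag{8}
$$

In particular, integrating $A$ in either variable against $P$, or against a marginal of any admissible pair, gives $1+o(1)$.

### A.3 Proof of Theorem 3.2

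Work on $\mathcal G$, with $r=C\ell n^{-1/d}$ and $b=0$. The kernel $A(Tx,T'y)$ is doubly stochastic with respect to $P$ and has the same nonzero singular values as $S$. For $\theta=(\theta_1,\theta_2)\in L^2(P)\oplus L^2(P)$, define

$$
\mathcal E(\theta)=\iint H(x,y)\,(\theta_1(x)-\theta_2(y))^2,
$$

and define $\hat{\mathcal E}$ in the same way with $A(Tx,T'y)$.

The lowest eigenvalues of $\mathcal E/\varepsilon$ are $(1-e^{-\varepsilon\lambda_i})/\varepsilon=\lambda_i+O(\varepsilon)$, with eigenfunctions $(\varphi_i,\varphi_i)$. Those of $\hat{\mathcal E}/\varepsilon$ are the $\hat\lambda_i$, and its eigenfunctions have first components $\mathbf u_i\circ T$. By (8),

$$
|\hat{\mathcal E}(\theta)-\mathcal E(\theta)|\le C\ell\eta\,\big(\mathcal E(\theta)+\varepsilon\|\theta\|_2^2\big).
$$

Thus the operators $I+\mathcal E/\varepsilon$ and $I+\hat{\mathcal E}/\varepsilon$ agree up to a factor $1\pm C\ell\eta$ in the semidefinite order. Their inverses differ by at most $C\ell\eta$ in norm. Weyl's inequality and the Davis–Kahan theorem finish the proof, since $\|\varphi_i\circ T-\varphi_i\|_\infty\le Cr$. ∎

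### A.4 Auxiliary Lemmas for the Proof of Theorem 3.3

**Lemma A.3 (Changing one point).** *Let $(\mu,\nu)$ and $(\mu',\nu')$ be admissible, with $\|\mu-\mu'\|_{TV}+\|\nu-\nu'\|_{TV}\le C/n$. Then*

$$
\|f-f'\|_\infty=\tilde O(h^2/\Lambda),\qquad \|f-f'\|_2^2=\tilde O\big((1+h^{4-d})/n^2\big).
$$

*Proof.* **Step 1: a Faber–Krahn inequality.** View $\theta=(\theta_1,\theta_2)$ as a function on two copies of $\mathcal M$, each with measure $P/2$. We claim that if its support has measure at most $m\le1/2$, then

$$
\mathcal E(\theta)\ge c_0\min\{1,\varepsilon m^{-2/d}\}\,\|\theta\|_2^2. \tag{9}
$$

For $m>1/8$, this follows from the spectral gap $c_0\varepsilon$ of $\mathcal E$.

For $m\le1/8$, use $\sup H_s\le1+Cs^{-d/2}$ and Cauchy–Schwarz. With $N=\lceil C'm^{2/d}/\varepsilon\rceil$ and $C'$ large,

$$
\langle\theta_i,H^N\theta_i\rangle\le2m\big(1+C(N\varepsilon)^{-d/2}\big)\|\theta_i\|_2^2\le\tfrac12\|\theta_i\|_2^2 .
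$$

Since $0\preceq H\preceq I$, we have $I-H^N\preceq N(I-H)$ and $\mathcal E(\theta)\ge\sum_i\langle\theta_i,(I-H)\theta_i\rangle$. This proves (9).

**Step 2: an equation for the difference.** Put $\alpha=(f'-f)/\varepsilon$ and $\beta=(g-g')/\varepsilon$. Then $A'-A=\bar A\,(\alpha(x)-\beta(y))$, where $\bar A$ lies between $A$ and $A'$. By (2), for all $x,y\in\mathcal M$,

$$
\begin{aligned}
\int\bar A\,(\alpha-\beta)\,d\nu(y)&=q_1(x):=\int A'\,d(\nu-\nu'),\\
\int\bar A\,(\alpha-\beta)\,d\mu(x)&=q_2(y):=\int A'\,d(\mu-\mu').
\end{aligned} \tag{10}
$$

By (6) and (8), $|q_i|\le C/\Lambda$. The $L^1$ norms of $q_i$ with respect to $P,\mu,\nu$ are at most $C/n$.

**Step 3: level sets.** Subtract a common constant from $\alpha,\beta$ so that $w=(\alpha\circ T,\beta\circ T')$ has median zero. Suppose $\{w>s\}$ has measure at most $m\le1/2$. For $z>0$ let $\vartheta(a)=\min\{(a-s)_+,z\}$.

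Integrate the two equations in (10) against $\vartheta(\alpha)\,d\mu$ and $\vartheta(\beta)\,d\nu$, and subtract. Since $\vartheta$ is nondecreasing and $1$-Lipschitz,

$$
\iint\bar A\,(\vartheta(\alpha)-\vartheta(\beta))^2\,d\mu\,d\nu\le Cz\min\{1/n,\ m/\Lambda\}.
$$

By (8), $\bar A(Tx,T'y)\ge H/2-n^{-10}$. Applying (9), which absorbs the term $n^{-10}$, shows that $\{w>s+z\}$ has measure at most $CmB(m)/z$, where

$$
B(m)=\frac{\max\{m,h^d\}^{2/d-1}}{n\varepsilon}.
$$

Start at $s_1=0$ and set $s_{i+1}=s_i+2CB(2^{-i})$. By induction, $\{w>s_i\}$ has measure at most $2^{-i}$. As $B$ is nonincreasing, $s_{i+1}\le2CiB(2^{-i})$. Every level set has measure a multiple of $1/(2n)$, so the process ends after $O(\ell)$ steps. The same argument applies to $-w$. Hence

$$
\|w\|_\infty=\tilde O(1/\Lambda),\qquad \|w\|_2^2=\tilde O\Big(\max_{m\le1}mB(m)^2\Big)=\tilde O\Big(\frac{1+h^{4-d}}{n^2\varepsilon^2}\Big).
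$$

**Step 4: extension to $\mathcal M$.** The first equation in (10) gives

$$
|\alpha(x)|\le C\int\bar A\,|\beta|\,d\nu+C|q_1(x)|.
$$

The Schur test and $\|q_1\|_2^2\le C/(n\Lambda)$ extend both bounds to $\alpha$ on all of $\mathcal M$. Centering and multiplying by $\varepsilon$ completes the proof. ∎

From now on the two samples are independent. Let $t_0=h\ell^{-9}$, and let $\mathcal F$ be the class of deterministic mean-zero functions with $\|\varphi\|_{C^1}\le t_0$ and $\|\varphi\|_{C^2}\le n$. For $\varphi\in\mathcal F$, put

$$
\mu^\varphi=(1+\varphi-\mu_n(\varphi))\,\mu_n,\qquad \Phi(\varphi)=\mathrm{OT}(\mu^\varphi,\nu_n),
$$

and let $f^\varphi$ be the corresponding potential. All estimates below are uniform over $\mathcal F$.

Each pair of measures we use is admissible with probability $1-O(n^{-20})$. Costs and centered potentials are always bounded, so the exceptional events do not affect our estimates. We also use $h^4+1/n\le h^2\delta$ and $n^{-1/2}\le\delta$.

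Let $\psi=(-\Delta_p)^{-1}\varphi$ and $G\varphi=\psi/2$, and let $\pi$ be the plan of $(\mu_n,\nu_n)$. Define the linear, quadratic and cubic functionals

$$
Q_1(\varphi)=\tfrac12\,\mathbb E\!\int\nabla\psi(x)\cdot(x-y)\,d\pi,\qquad
Q_2(\varphi)=\tfrac12\langle\varphi,G\varphi\rangle,\qquad
Q_3(\varphi)=-\tfrac18\int\varphi\,|\nabla\psi|^2 ,
$$

and set $Q=Q_1+Q_2+Q_3$. The essential point is that $Q_2$ depends on neither $n$ nor $h$.

**Lemma A.4 (Moving the sample).** *Let $\varphi\in\mathcal F$. Let $\mu'$ be the empirical measure of $n$ i.i.d. points from $(1+\varphi)P$, independent of $\mathbf Y$. Then $(\mu',\nu_n)$ is admissible with probability $1-O(n^{-20})$, and*

$$
\mathbb E\,\mathrm{OT}(\mu',\nu_n)=\mathbb E\,\Phi(0)+Q(\varphi)+\tilde O(h^4).
$$

*Proof.* **Step 1: the flow.** From $\psi=\int_0^\infty H_s\varphi\,ds$ we get $\|\nabla\psi\|_\infty\le Ct_0$ and

$$
\|\psi\|_{C^3}\le C\int_0^\infty\min\{t_0/s,\ n/\sqrt s\}\,e^{-c_0s}\,ds\le C\ell t_0\le h .
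$$

Regard $V=\nabla\psi$ as a map into $\mathbb R^D$. Let $\Theta_s$, $0\le s\le1$, be the flow of $V_s=V/(1+s\varphi)$. The densities $(1+s\varphi)p$ solve its continuity equation, so $\Theta_1$ pushes $P$ to $(1+\varphi)P$. We may therefore take $\mu'=(\Theta_1)_\#\mu_n$. The flow moves points by at most $Ct_0$, which gives admissibility on $\mathcal G$.

Let $\xi(x)=\Theta_1(x)-x=\int_0^1V_s(\Theta_sx)\,ds$. We have

$$
V_s=V-\frac{s\varphi V}{1+s\varphi},\qquad V\circ\Theta_s-V=\int_0^s(D_{V_a}V)\circ\Theta_a\,da .
$$

Because $\|V\|_{C^2}$ and $\|\varphi\|_{C^1}$ are $O(h)$, it follows that

$$
\|\xi-V\|_{C^1}\le Ch^2,\qquad \xi=V+\tfrac12(D_VV-\varphi V)+O(h^3).
$$

Integration by parts gives $\int V\cdot D_VV=\frac12\int\varphi|V|^2$. Thus

$$
\tfrac14\int|\xi|^2=Q_2(\varphi)+Q_3(\varphi)+O(h^4). \tag{11}
$$

**Step 2: the original plan remains almost optimal.** Moving the sample amounts to adding

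$$
W(x,y)=\tfrac12\,\xi(x)\cdot(x-y)+\tfrac14|\xi(x)|^2
$$

to the cost. Remove an additive part by setting

$$
R=W-\tfrac12(\psi(x)-\psi(y))-\tfrac14|\xi(x)|^2.
$$

Taylor's theorem gives $|R|\le C(h\rho^2+h^2\rho)$.

For any coupling $\pi'$ of $(\mu_n,\nu_n)$, the original objective equals $\Phi(0)+\varepsilon\,\mathrm{KL}(\pi'\|\pi)$, by (2). Additive functions have the same integral under $\pi$ and $\pi'$. The Gibbs variational principle and $\log a\le a-1$ therefore give

$$
0\le\Phi(0)+\int W\,d\pi-\mathrm{OT}(\mu',\nu_n)\le\varepsilon\int\Big(e^{-R/\varepsilon}-1+\frac R\varepsilon\Big)d\pi .
$$

For $\rho\le\ell h$ we have $|R|/\varepsilon\le C\ell^2h$. On $\mathcal G$, the contribution of $\rho>\ell h$ is negligible by (6). The right-hand side is thus $\tilde O(h^4)$.

**Step 3: exchanging the samples.** Put $\zeta=\xi-V$. The pairs $(\mathbf X,\mathbf Y)$ and $(\mathbf Y,\mathbf X)$ have the same law, so

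$$
\mathbb E\int\zeta(x)\cdot(x-y)\,d\pi=\tfrac12\,\mathbb E\int(\zeta(x)-\zeta(y))\cdot(x-y)\,d\pi=\tilde O(h^4).
$$

Together with (11), this gives $\mathbb E\int W\,d\pi=Q(\varphi)+\tilde O(h^4)$. ∎

**Lemma A.5 (Reweighting versus resampling).** *If $\varphi,\chi,\varphi+\chi\in\mathcal F$, then*

$$
\mathbb E\,\Phi(\varphi)=\mathbb E\,\Phi(0)+Q(\varphi)+\tilde O(h^2\delta), \tag{12}
$$

$$
\langle\mathbb Ef^\varphi,\chi\rangle\le\mathbb E\,\Phi(\varphi+\chi)-\mathbb E\,\Phi(\varphi)+\tilde O(h^2\delta). \tag{13}
$$

*Proof.* Independently for each $i$, couple $x_i\sim P$ with $x_i'\sim(1+\varphi)P$ so that $\mathbb P(x_i\ne x_i')\le t_0$. Let $\mu'$ be the empirical measure of the $x_i'$.

By (4) and Lemma A.4, it suffices for (12) to show that $\mathbb E\int f\,d(\mu'-\mu^\varphi)=\tilde O(h^2\delta)$ when $f$ is the potential of either $(\mu',\nu_n)$ or $(\mu^\varphi,\nu_n)$. Define

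$$
\mathcal D(f)=f(x_1')-(1+\varphi(x_1))f(x_1).
$$

By exchangeability of the pairs $(x_i,x_i')$,

$$
\mathbb E\int f\,d(\mu'-\mu^\varphi)=\mathbb E\,\mathcal D(f)+\mathbb E[\mu_n(\varphi)\,\mu_n(f)].
$$

The last term is $\tilde O(h^2n^{-1/2})$ by (6).

Let $f^*$ be the same potential after $(x_1,x_1')$ is replaced by an independent copy. Then $f^*$ is independent of $(x_1,x_1')$, so $\mathbb E\,\mathcal D(f^*)=0$. Moreover,

$$
|\mathcal D(f-f^*)|\le\big(2\cdot\mathbf 1\{x_1\ne x_1'\}+t_0\big)\,\|f-f^*\|_\infty .
$$

Lemma A.3 gives $\mathbb E\,\mathcal D(f)=\tilde O(h^3/\Lambda)$, which proves (12).

For (13), inequality (4) gives

$$
\Phi(\varphi+\chi)-\Phi(\varphi)\ge\mu_n(f^\varphi\chi)-\mu_n(f^\varphi)\,\mu_n(\chi).
$$

The same replacement argument shows that the right-hand side has expectation $\langle\mathbb Ef^\varphi,\chi\rangle+\tilde O(h^3/\Lambda+h^2n^{-1/2})$. ∎

**Lemma A.6 (Concentration of the response).** *If $2\varphi\in\mathcal F$, then*

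$$
\mathbb E\,\|f^\varphi-f^0-G\varphi\|_2^2=\tilde O(h^2\delta), \tag{14}
$$

$$
\mathbb E\,\big|\Phi(\varphi)-\Phi(0)-(\mu_n-\nu_n)(G\varphi)-Q(\varphi)\big|=\tilde O(h^2\delta). \tag{15}
$$

*The bound (14) also holds with $\|\cdot\|_n$ in place of $\|\cdot\|_2$.*

*Proof.* **Step 1: the potential.** Put $e=f^\varphi-f^0-G\varphi$ and $\bar e=\mathbb Ee$. The Efron–Stein inequality and Lemma A.3 give

$$
\mathbb E\|e-\bar e\|_2^2=\tilde O(1/n+h^4/\Lambda)=\tilde O(h^2\delta).
$$

We have $\|\bar e\|_{C^1}\le C\ell h$ and $\|\bar e\|_{C^2}\le C/\varepsilon\le Cn$. Hence the deterministic function $\chi=\ell^{-11}\bar e$ satisfies $2\chi\in\mathcal F$.

Add (13) for the pairs $(\varphi,\chi)$ and $(0,-\chi)$, and substitute (12). The linear terms $Q_1$ cancel, leaving

$$
\langle\bar e,\chi\rangle\le2Q_2(\chi)+Q_3(\varphi+\chi)-Q_3(\varphi)-Q_3(\chi)+\tilde O(h^2\delta).
$$

Here $Q_2(\chi)\le C\|\chi\|_2^2$. Each remaining cubic term contains a factor $\chi$ or $\nabla G\chi$, whose $L^2$ norm is at most $C\|\chi\|_2$. Its other two factors are bounded by $Ch$. Consequently,

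$$
\ell^{-11}\|\bar e\|_2^2\le C\ell^{-22}\|\bar e\|_2^2+Ch^2\ell^{-11}\|\bar e\|_2+\tilde O(h^2\delta).
$$

This gives $\|\bar e\|_2^2=\tilde O(h^2\delta)$ and proves (14). On $\mathcal G$, the bound (6) gives $\|e\|_n=\|e\circ T\|_2\le\|e\|_2+C\ell h^2$, which proves the empirical version.

**Step 2: the cost.** Let $\Psi=\Phi(\varphi)-\Phi(0)-(\mu_n-\nu_n)(G\varphi)$. Replace one sample point $z$ by an independent copy $z^*$, and mark the new quantities with a star. When both configurations are admissible, we claim that

$$
\Psi^*-\Psi=\pm\frac{e(z^*)-e(z)}n+\tilde O(h^2/n). \tag{16}
$$

Suppose first that $z\in\mathbf X$. The change in $\mu^\varphi$ is $(\delta_{z^*}-\delta_z)/n$, a difference of point masses, plus a measure of total variation $O(h/n)$. By (4), (6) and Lemma A.3, the change in $\Phi(\varphi)$ is

$$
\frac{f^\varphi(z^*)-f^\varphi(z)}{n}+\tilde O(h^2/n).
$$

The same applies to $\Phi(0)$, which gives (16) with the plus sign. If $z\in\mathbf Y$, use (4) in the second argument and $g=-f+\tilde O(h^2)$ from (6). This gives the minus sign.

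Now $z^*$ is independent of $e$, and $z$ is independent of $e^*$. Also $\|e-e^*\|_\infty=\tilde O(h^2)$ by Lemma A.3. By (14), both $e(z^*)$ and $e(z)$ have second moment $\tilde O(h^2\delta)$. The Efron–Stein inequality yields

$$
\mathrm{Var}\,\Psi=\tilde O(h^2\delta/n)=\tilde O(h^4\delta^2).
$$

Together with (12), this proves (15). ∎

### A.5 Proof of Theorem 3.3

*From finite reweightings to derivatives.* For a polynomial $q$ of degree $m\ge1$, the Markov and Nikolskii inequalities [20] give

$$
|q^{(a)}(0)|\le Cm^{2a+2}\,t_0^{-a-1}\int_0^{t_0}|q(t)|\,dt,\qquad a=1,2.
$$

Suppose $F$ is analytic and bounded by $C$ on $|t|<r_0=\ell t_0$. Its Taylor polynomial of degree $\lceil\ell^2\rceil$ approximates it on $[0,t_0]$ with negligible error. Hence

$$
|F^{(a)}(0)|\le\tilde O(h^{-a})\cdot\frac1{t_0}\int_0^{t_0}|F(t)|\,dt+n^{-10},\qquad a=1,2. \tag{17}
$$

Fix a smooth mean-zero $\varphi$ with $\|\varphi\|_{C^2}\le1/2$. For a function $w$, write $w^\circ=w|_{\mathbf X}-\mu_n(w)$. On $\mathcal G$, Lemma A.2 shows that every coordinate of $(f^{t\varphi})^\circ$ is analytic and bounded on $|t|<r_0$. The same holds for $\Phi(t\varphi)$, whose derivative is $\langle(f^{t\varphi})^\circ,\varphi^\circ\rangle_n$.

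Apply (17) with $a=1$ to each coordinate of $(f^{t\varphi}-f^0-tG\varphi)^\circ$. Apply it with $a=2$ to the expression inside (15), evaluated at $t\varphi$. Proposition 3.1 and Lemma A.6 then give

$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal G}\,\|\hat G\varphi^\circ-(G\varphi)^\circ\|_n^2\big]&=\tilde O(\delta),\\
\mathbb E\big[\mathbf 1_{\mathcal G}\,|\langle\varphi^\circ,\hat G\varphi^\circ\rangle_n-\langle\varphi,G\varphi\rangle|\big]&=\tilde O(\delta).
\end{aligned} \tag{18}
$$

By scaling, (18) holds for every fixed smooth mean-zero function. By polarization, its second line also holds for the associated bilinear forms.

*From derivatives to the spectrum.* Let $\gamma=1/(2\lambda_j)$, and let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of the eigenspace of $\lambda_j$. Thus $G\varphi_i=\gamma\varphi_i$. Let $U:\mathbb R^m\to L^2(\mu_n)$ have columns $\varphi_i^\circ$, and set, in operator norm,

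$$
e_0=\|U^*U-I\|,\qquad e_1=\|U^*(\hat G-\gamma)U\|,\qquad e_2=\|(\hat G-\gamma)U\|.
$$

Since $\mathbb Ee_0\le Cn^{-1/2}$, the bounds (18) imply

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,(e_0+e_1+e_2^2)\big]=\tilde O(\delta).
$$

The matrix $\hat G$ has eigenvectors $\mathbf u_i$ and eigenvalues $\hat\gamma_i=\varepsilon\sigma_i^2/(1-\sigma_i^2)$ for $i\ge1$. The conclusion of Theorem 3.2 holds throughout $\mathcal G$. So on $\mathcal G$, the $m$ values $\hat\gamma_i$ with $\lambda_i=\lambda_j$ equal $\gamma+o(1)$, and all others are at distance at least $c_0$ from $\gamma$.

Let $\Pi$ be the projection onto these $m$ eigenvectors. Then $\|(I-\Pi)U\|\le e_2/c_0$. Since $\mathbb E\,\mu_n(\varphi_i)^2=1/n$, this gives the claimed bound on $\mathrm{err}_j$. Furthermore,

$$
\|(\Pi U)^*(\hat G-\gamma)\,\Pi U\|\le e_1+e_2^2/c_0 .
$$

If $e_0+e_2^2$ is below a small constant, then $\Pi U$ maps onto the range of $\Pi$ with smallest singular value at least $1/2$. Therefore

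$$
|\hat\gamma_j-\gamma|\le C(e_0+e_1+e_2^2).
$$

Otherwise the same inequality holds because $\hat\gamma_j-\gamma=o(1)$.

*Conclusion.* On $\mathcal G$ we have $\sigma_j=1-O(h^2)$, and so

$$
\hat\lambda_j=\frac{\sigma_j^2}{(1+\sigma_j)\,\hat\gamma_j}=\frac1{2\hat\gamma_j}+O(h^2).
$$

Outside $\mathcal G$, we have $\hat\lambda_j\le1/\varepsilon\le n$ and $\mathrm{err}_j\le C$. Taking expectations completes the proof. ∎

### A.6 Proof of Proposition 3.4

Put $B=\varepsilon L$. Let $\varphi$ be a unit eigenfunction for $\lambda_1$, identified with its restriction to $\mathbf X$. By (5),

$$
\mathbb E\langle\varphi,B\varphi\rangle_n=\frac{n-1}{2n}\iint k\,(\varphi(x)-\varphi(y))^2=\varepsilon\big(\lambda_1+\tilde O(h^2)\big).
$$

Given $x_1$, the entry $(B\varphi)_1$ is a sum of $n-1$ independent terms. We have

$$
\iint k^2(\varphi(x)-\varphi(y))^2\ge c_0h^{2-d},\qquad \int k\,|\varphi(x)-\varphi(y)|\,dP(y)\le Ch .
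$$

Averaging the conditional variance gives $\mathbb E\|B\varphi\|_n^2\ge c_0\varepsilon/\Lambda$.

On $\mathcal G$, (5) gives $0\preceq B\preceq3I$ and $\langle\varphi,B\varphi\rangle_n=\tilde O(\varepsilon)$. The vector $w=\varphi-B\varphi/3$ then satisfies

$$
\langle w,Bw\rangle_n\le\langle\varphi,B\varphi\rangle_n-\tfrac13\|B\varphi\|_n^2,\qquad
\|w^\circ\|_n^2\ge\|\varphi^\circ\|_n^2-\tfrac23\langle\varphi,B\varphi\rangle_n .
$$

By Hoeffding's inequality, $\|\varphi^\circ\|_n^2=1+\tilde O(n^{-1/2})$ with probability $1-O(n^{-20})$. On the intersection of these two events, the Rayleigh quotient of $w^\circ$ gives

$$
\lambda_1(L)\le\varepsilon^{-1}\Big(\langle\varphi,B\varphi\rangle_n-\tfrac13\|B\varphi\|_n^2\Big)+\tilde O(h^2+n^{-1/2}).
$$

All terms are always $O(n^3)$, so taking expectations proves the proposition. ∎
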